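# A Short Proof of the Fluctuation Formula for Finite Learning Rate Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ziyin and Ueda (2021) found an exact matrix equation for the stationary covariance of discrete-time stochastic gradient descent (SGD) with momentum in a quadratic loss. Their derivation determines several auxiliary moments and then eliminates them. In this work, we prove the theorem without determining any auxiliary moment. We rearrange the updates of two eigenmodes and multiply them. The same lagged term appears on both sides and cancels, and what remains is the theorem. The proof covers every momentum in $[0,1)$, matrix learning rates, and noise that is non-Gaussian, state-dependent, or has a covariance that does not commute with the Hessian. The same line solves the equation in closed form.

## 1. Introduction

With a constant learning rate, SGD keeps fluctuating around a minimum. The covariance $\Sigma$ of this fluctuation determines the residual training loss and the quality of SGD as an approximate sampler (Mandt et al., 2017). Diffusion approximations describe $\Sigma$ only for small learning rates. The main theorem of Liu et al. (2021) removes this restriction for a quadratic loss: it gives an exact equation for $\Sigma$, and identifies the stationary law when the noise is Gaussian.

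Without momentum, the equation follows by multiplying the update by its transpose and averaging. With momentum, this product also contains correlations between consecutive iterates. All the derivations we know write further equations for these correlations, solve them, and substitute back. We show that a different arrangement of the update makes this work unnecessary. Our contributions are:

- We prove the main theorem of Liu et al. (their Theorem 2) and its preconditioned form (their Theorem 3). The covariance equation comes from one product of two scalar equations.
- We read off the solution for arbitrary noise covariance from that product. Its factored form gives uniqueness by the inequality $rs\le (r+s)^2/4$.
- We recover their commutation lemma and their approximation error by inspecting the solution.

Section 2 explains the idea in one dimension, and Section 3 discusses related works. The theorems are stated in Section 4 and applied in Section 5. The complete proof is Appendix A.1. Table 1 compares the approaches.

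**Table 1.** Routes to the stationary covariance with momentum.

| Approach | Unknown moments besides $\Sigma$ | Calculation |
|---|---|---|
| Liu et al. (2021) | momentum, weight–momentum and lag-one covariances | solve coupled matrix equations, substitute, collect terms |
| Lyapunov equation | momentum and weight–momentum covariances | eliminate blocks of a $2D\times 2D$ equation |
| Yule–Walker equations | two lag-one covariances per pair of modes | derive three moment equations, eliminate two unknowns |
| This work | none | multiply two scalar equations |

## 2. Background

Consider one parameter in the potential $kw^2/2$, with learning rate $\lambda$, momentum $\mu$, and white gradient noise $\eta_t$ of variance $C$. With $r:=1-\lambda k/(1+\mu)$, the update is

$$w_{t+1}=(1+\mu)r\,w_t-\mu w_{t-1}-\lambda\eta_t .$$

Squaring this as it stands introduces the unknown $\mathbb E[w_tw_{t-1}]$. Instead, we first move $\mu r w_t$ to the left:

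$$w_{t+1}-\mu r\,w_t=r\,w_t-\mu w_{t-1}-\lambda\eta_t .$$

The two squares now have the cross terms $-2\mu r\,\mathbb E[w_{t+1}w_t]$ and $-2\mu r\,\mathbb E[w_tw_{t-1}]$, which are equal in a stationary state. Hence $(1+\mu^2r^2)\Sigma=(r^2+\mu^2)\Sigma+\lambda^2C$, that is,

$$(1-\mu^2)(1-r^2)\,\Sigma=\lambda^2C. \tag{1}$$

In higher dimensions, the noise correlates modes of different curvature, and these cross-covariances are the substance of the theorem. The cancellation survives if we write the coefficients of the two modes as $r+\mu s$ and $s+\mu r$. The factor $1-r^2$ then becomes $1-rs$.

## 3. Related Works

**Exact Stationary Covariance.** The theorem proved here is due to Liu et al. (2021), who solve their equation when the noise covariance commutes with the Hessian. The momentum-free equation with a preconditioner appears in Thomas et al. (2020), together with the stationary loss under momentum in the commuting case. Yaida (2019) derives coupled stationary relations between weight and velocity moments for general losses. Can et al. (2019) and Gitman et al. (2019) work with the Lyapunov equation on the doubled state space.

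**Mode-by-Mode Analysis.** Projecting onto eigenvectors is standard, and the stability range that we use goes back to Polyak (1964). Kühn and Rosenow (2023) compute variances along Hessian eigenvectors for noise that is correlated in time. Lee et al. (2026) obtain the variance of each mode under random curvature, and Wu (2026) treats a scalar mode of Nesterov's method. Both of these use Yule–Walker-type equations, which couple the variance to the lag-one covariance.

**Linear Prediction.** Equation (1) is classical. It is the Levinson–Durbin product formula for a second-order autoregression with partial autocorrelations $r$ and $-\mu$ (Levinson, 1947; Durbin, 1960). Lattice filters use the same parametrization (Gray and Markel, 1973), and distinct forward and backward coefficients occur in the multivariate recursion of Whittle (1963). Our $r$ and $s$ are a two-mode version of these coefficients. What we add is the rearrangement that cancels the lagged terms between two different modes. We know of no earlier proof of the theorem along these lines. No result from this section is assumed in the proof.

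## 4. Theory of Discrete-Time SGD

Let the Hessian $K$ and the learning rate $\Lambda$ be symmetric positive definite $D\times D$ matrices, and let $\mu\in[0,1)$. For the loss $\frac12\mathbf w^{\rm T}K\mathbf w$, SGD with momentum is

$$\mathbf m_{t+1}=\mu\mathbf m_t+K\mathbf w_t+\eta_t,\qquad \mathbf w_{t+1}=\mathbf w_t-\Lambda\mathbf m_{t+1}. \tag{2}$$

We make the two assumptions used in the derivation of Liu et al.:

- **(A1)** The noise $\eta_t$ has mean zero and finite covariance $C$, and is uncorrelated with $\mathbf w_t$ and $\mathbf m_t$.
- **(A2)** The law of $(\mathbf w_t,\mathbf m_t)$ does not depend on $t$ and has finite second moments.

We write $\Sigma$ for the covariance of $\mathbf w_t$. The noise is called *Gaussian* if the $\eta_t$ are jointly Gaussian, for example independent with law $\mathcal N(0,C)$.

The matrix $K\Lambda$ is similar to the positive definite matrix $K^{1/2}\Lambda K^{1/2}$. It therefore has a basis of real eigenvectors $u_1,\dots,u_D$ with eigenvalues $a_i>0$. The *stable range* is $\max_i a_i<2(1+\mu)$. All proofs are in Appendix A.

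### 4.1. SGD with Momentum

**Theorem 1** (Stationary state with momentum; Liu et al., Theorem 2). *Let $\Lambda=\lambda I_D$, and assume (A1) and (A2). Then*

$$(1-\mu)\lambda(K\Sigma+\Sigma K)-\frac{1+\mu^2}{1-\mu^2}\lambda^2K\Sigma K+\frac{\mu}{1-\mu^2}\lambda^2(K^2\Sigma+\Sigma K^2)=\lambda^2C .$$

*In the stable range, $\Sigma$ is the only solution, and Gaussian noise gives $\mathbf w_t\sim\mathcal N(0,\Sigma)$.*

The case $\mu=0$ is their Theorem 1.

### 4.2. Matrix Learning Rate

Define

$$d_{ij}:=(1-\mu)(a_i+a_j)-\frac{(a_i-\mu a_j)(a_j-\mu a_i)}{1-\mu^2}. \tag{3}$$

**Theorem 2** (Stationary state with preconditioning). *Assume (A1) and (A2).*

*(i) The mean of $\mathbf w_t$ is zero, and*

$$(1-\mu)(\Lambda K\Sigma+\Sigma K\Lambda)-\frac{1+\mu^2}{1-\mu^2}\Lambda K\Sigma K\Lambda+\frac{\mu}{1-\mu^2}\left[(\Lambda K)^2\Sigma+\Sigma(K\Lambda)^2\right]=\Lambda C\Lambda. \tag{4}$$

*(ii) In the stable range, every $d_{ij}$ is positive, and the only solution of (4) is given by*

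$$u_i^{\rm T}\Sigma u_j=\frac{u_i^{\rm T}\Lambda C\Lambda u_j}{d_{ij}}. \tag{5}$$

*(iii) In the stable range, Gaussian noise gives $\mathbf w_t\sim\mathcal N(0,\Sigma)$.*

Equation (4) is Theorem 3 of Liu et al.

**Remark.** No two of $K$, $\Lambda$ and $C$ need to commute. State-dependent noise with conditional mean zero given the past satisfies (A1), with $C$ its covariance averaged over the stationary state. Thus (4) also holds when $C=C(\Sigma)$. Uniqueness refers to (4) with its right-hand side held fixed.

**Remark.** The stable range is the one in which Liu et al. work (their Sections 4.1 and 4.5), and it follows from (A1) and (A2) whenever $C$ is positive definite. Appendix A.3 proves this and settles the remaining degenerate cases. It also shows that (4) holds when $\Sigma$ is only assumed to exist as a long-time limit.

## 5. Applications

Two further results of Liu et al. can be read off from (5). In this section, $\Lambda=\lambda I_D$ lies in the stable range, and (A1) and (A2) hold.

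**Corollary 1** (Commuting noise; their Lemma 1 and Corollary 1). *The matrix $\Sigma$ commutes with $K$ if and only if $C$ does. In that case,*

$$\Sigma=\frac{\lambda}{1-\mu}\left[K\left(2I_D-\frac{\lambda K}{1+\mu}\right)\right]^{-1}C .$$

**Corollary 2** (Approximation error; their Theorem 5). *For every $C$,*

$$\mathbb E\left[\tfrac12\mathbf w_t^{\rm T}K\mathbf w_t\right]=\frac{\lambda}{2(1-\mu)}{\rm Tr}\left[\left(2I_D-\frac{\lambda K}{1+\mu}\right)^{-1}C\right].$$

## 6. Concluding Remark

We have derived the stationary covariance of SGD with momentum in the same way as that of plain SGD, by multiplying two updates and averaging. The proof also explains the shape of the equation. Without momentum, two modes with multipliers $r$ and $s$ have a covariance equal to their noise covariance divided by $1-rs$. Momentum mixes the two multipliers and contributes a factor $1-\mu^2$. Every term on the left of (4) comes from expanding the single product $(1-\mu^2)(1-rs)$.

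## A. Proofs and Additional Considerations

### A.1. Proof of Theorems 1 and 2

Theorem 1 is the case $\Lambda=\lambda I_D$ of Theorem 2, so we prove the latter.

*Proof of (i).* We have $\mathbf w_{t-1}=\mathbf w_t+\Lambda\mathbf m_t$, which for $t=0$ defines $\mathbf w_{-1}$. Hence the law of $(\mathbf w_t,\mathbf w_{t-1})$ does not depend on $t$, the noise $\eta_t$ is uncorrelated with this pair, and (2) becomes

$$\mathbf w_{t+1}=\left[(1+\mu)I_D-\Lambda K\right]\mathbf w_t-\mu\mathbf w_{t-1}-\Lambda\eta_t. \tag{6}$$

Taking means gives $\Lambda K\,\mathbb E[\mathbf w_t]=0$, so $\mathbb E[\mathbf w_t]=0$.

Fix $i$ and $j$, possibly equal. Put $x_t:=u_i^{\rm T}\mathbf w_t$, $y_t:=u_j^{\rm T}\mathbf w_t$, and

$$r:=1-\frac{a_i-\mu a_j}{1-\mu^2},\qquad s:=1-\frac{a_j-\mu a_i}{1-\mu^2}.$$

Then $r+\mu s=1+\mu-a_i$ and $s+\mu r=1+\mu-a_j$. Since $u_i^{\rm T}\Lambda K=a_iu_i^{\rm T}$, the two components of (6) can be written as

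$$\begin{aligned}x_{t+1}-\mu s\,x_t&=r\,x_t-\mu x_{t-1}-u_i^{\rm T}\Lambda\eta_t,\\ y_{t+1}-\mu r\,y_t&=s\,y_t-\mu y_{t-1}-u_j^{\rm T}\Lambda\eta_t.\end{aligned} \tag{7}$$

Multiply the two lines and take expectations. With $\sigma:=u_i^{\rm T}\Sigma u_j$, this gives

$$\begin{aligned}&(1+\mu^2rs)\,\sigma-\mu\,\mathbb E[r\,x_{t+1}y_t+s\,x_ty_{t+1}]\\ &\qquad=(rs+\mu^2)\,\sigma-\mu\,\mathbb E[r\,x_ty_{t-1}+s\,x_{t-1}y_t]+u_i^{\rm T}\Lambda C\Lambda u_j .\end{aligned}$$

The two expectations are equal by stationarity, and they cancel. The net coefficient of $\sigma$ is $(1-\mu^2)(1-rs)$, which equals $d_{ij}$ by the definition of $r$ and $s$. Therefore

$$d_{ij}\;u_i^{\rm T}\Sigma u_j=u_i^{\rm T}\Lambda C\Lambda u_j. \tag{8}$$

This is exactly (4) placed between $u_i^{\rm T}$ and $u_j$: each $\Lambda K$ on the left of $\Sigma$ becomes $a_i$, each $K\Lambda$ on its right becomes $a_j$, and

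$$(1+\mu^2)a_ia_j-\mu(a_i^2+a_j^2)=(a_i-\mu a_j)(a_j-\mu a_i).$$

As the $u_i$ form a basis, (4) follows. $\square$

*Proof of (ii).* In the stable range, $r+s=2-(a_i+a_j)/(1+\mu)$ lies in $(-2,2)$. Hence $rs\le(r+s)^2/4<1$, so $d_{ij}>0$. Since (4) is equivalent to the equations (8), its only solution is (5). $\square$

*Proof of (iii).* Without noise, the $i$-th component of (6) has characteristic polynomial $z^2-bz+\mu$, where $b=1+\mu-a_i$ satisfies $|b|<1+\mu$. Non-real roots have modulus $\sqrt\mu<1$. A real $z$ with $|z|\ge1$ is not a root, because

$$z^2-bz+\mu>(|z|-1)(|z|-\mu)\ge0.$$

Thus every noise-free solution tends to zero.

By linearity, $\mathbf w_t=\mathbf h_t+\mathbf z_t$, where $\mathbf h_t$ is the noise-free solution started from $(\mathbf w_0,\mathbf w_{-1})$ and $\mathbf z_t$ is a linear function of $\eta_0,\dots,\eta_{t-1}$. Since $\mathbf h_t\to0$ almost surely, the stationary law is the weak limit of the centered Gaussian laws of $\mathbf z_t$. It is therefore a centered Gaussian law, and its covariance is $\Sigma$ by definition. $\square$

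### A.2. Proof of Corollaries 1 and 2

*Proof.* Choose the $u_i$ to be orthonormal eigenvectors of $K$, with eigenvalues $k_i$, so that $a_i=\lambda k_i$. In this basis, (5) reads $\Sigma_{ij}=\lambda^2C_{ij}/d_{ij}$. Also, (3) gives

$$d_{ii}=(1-\mu)\,a_i\left(2-\frac{a_i}{1+\mu}\right). \tag{9}$$

A matrix commutes with $K$ exactly when its entries with $k_i\ne k_j$ vanish, and $\Sigma$ and $C$ have the same vanishing entries. When $k_i=k_j$, we have $d_{ij}=d_{ii}$. This proves Corollary 1. Corollary 2 follows by inserting (9) into $\frac12{\rm Tr}[K\Sigma]=\frac12\sum_ik_i\lambda^2C_{ii}/d_{ii}$. $\square$

### A.3. More on the Assumptions

The proofs above do not depend on this subsection.

**Outside the Stable Range.** Formula (9) holds for any $\Lambda$. If $C$ is positive definite, (8) forces $d_{ii}>0$ for every $i$, which is the stable range.

Now let $C$ be singular, and suppose that $a_i>2(1+\mu)$, so that $d_{ii}<0$. Any positive semidefinite solution $X$ of (4) satisfies $d_{ii}\,u_i^{\rm T}Xu_i\ge0$, and hence $Xu_i=0$. In particular, $u_i^{\rm T}\mathbf w_t=0$ almost surely. If no eigenvalue equals $2(1+\mu)$, the proofs of (ii) and (iii) apply to all the other components. So $\Sigma$ is still the only positive semidefinite solution, and Gaussian noise still gives $\mathcal N(0,\Sigma)$.

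The value $2(1+\mu)$ has to be excluded. Take $D=1$, $\lambda k=2(1+\mu)$ and $C=0$. For any symmetric random variable $Z$ of finite variance, $w_t=(-1)^tZ$ is a stationary solution of (6). Both uniqueness and Gaussianity then fail.

**Without a Stationary Start.** Drop (A2), and let the centered noise $\eta_t$ remain uncorrelated with $\mathbf w_t$ and $\mathbf m_t$. Suppose only that $\mathbb E[\mathbf w_t\mathbf w_t^{\rm T}]\to\Sigma$ and $\mathbb E[\eta_t\eta_t^{\rm T}]\to C$. Put $J_t:=\mu\,\mathbb E[r\,x_ty_{t-1}+s\,x_{t-1}y_t]$. The product of the two lines of (7) shows that

$$J_{t+1}-J_t\longrightarrow d_{ij}\;u_i^{\rm T}\Sigma u_j-u_i^{\rm T}\Lambda C\Lambda u_j .$$

By the Cauchy–Schwarz inequality, $J_t$ stays bounded, so this limit is zero. Hence (8) and (4) hold in this setting too.
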